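# Long Memory in Stationary SDEs on Compact Polyhedra: Exact Rates, Obstructions, and an Optimal Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Liu, Nock and Yacoby construct stochastic differential equations (SDEs) with diagonal noise that stay in a compact polyhedron and preserve a chosen density. We ask how quickly these SDEs forget their initial state, and find that the answer is combinatorial. (1) With their scalar boundary weight, the stationary SDE has long memory on every polyhedron of dimension at least two. Its autocovariance has exact order $t^{-\gamma}(\log t)^{\nu-1}$, where $\gamma\le1$ and $\nu$ depend only on the face lattice. (2) For a broad class of diffusions, the rate is the volume of an explicit set of trapped states. (3) Some diffusion satisfying their hypotheses mixes exponentially if and only if the active constraints at every vertex form a square triangular system. On every other polyhedron, the best possible rate is exactly $t^{-k/2}$, where $k$ is the least codimension of a face whose constraints form a stopping set in the sense of coding theory. One closed-form weight attains the optimal order in all cases.

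## 1 Introduction and Related Work

Symptom scores and proportions take values in compact sets, and models of their evolution should do the same. Lu et al. (2025) achieve this on polyhedra with the weighted sums parameterization (WSP), which turns off the noise at the boundary. They also give a drift that makes a chosen density stationary. Their motivation is data that change rapidly, and they reject chain-rule constructions partly because the resulting paths linger near the boundary.

A stationary density fixes the fraction of time spent near the boundary. It does not fix how long each visit lasts. This leaves two questions.

**Question 1: How long does a stationary WSP model remember its past?** The model contains neural networks, so one might expect the decay of its correlations to be learned from data. We show that the order of decay is fixed before training.

**Question 2: How much could a different diffusion help?** The stationarity theorem of Lu et al. allows many diffusions other than WSP. We determine the best rate over all of them, on every polyhedron.

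**Insight: A coordinate that appears in two active constraints is slowed twice.** At distance $r$ from one facet, noise of size $r$ doubles the distance in a time of order one. Near two facets that involve the same coordinate, smoothness forces the noise in that coordinate down to size $r^2$, and doubling takes a time of order $r^{-2}$. A face holds the process for a long time when every coordinate that could release it is slowed in this way.

**What existing results leave open.** Weak Poincaré inequalities (Röckner and Wang, 2001) and Lyapunov functions (Douc et al., 2009) give subexponential upper bounds once a suitable inequality or function has been found. We use the first of these frameworks. Bakhtin et al. (2025) classify the long-time behavior of diffusions on polygons when the linearized drift at each vertex has nonzero eigenvalues. At the slow vertices studied here, that linearization is zero. Chok and Petzinna (2025) confine a diffusion to a polyhedron with non-diagonal noise and leave its mixing rate open.

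Two earlier results are closest to ours. The weighted Poincaré inequality of Boas and Straube (1988) gives exponential mixing when the noise is comparable to the distance to the boundary, but does not cover faster vanishing at corners. Diaconis et al. (2012) show that a Metropolis chain with finitely many directions has a spectral gap on a polytope exactly when every face can be left along one of those directions. Our criterion is strictly more restrictive, and we also find the optimal rate when it fails. To our knowledge, neither the criterion nor the exact rates below have appeared before.

**Contributions.** **(1)** We compute the exact memory of stationary WSP, including logarithmic factors (Section 2). **(2)** We prove two-sided bounds that reduce mixing rates to a volume computation (Section 3). **(3)** We characterize the polyhedra that allow exponential mixing, find the best rate on all others, and attain it (Section 4). **(4)** We evaluate these rates on the state spaces considered by Lu et al. (Section 5).

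**Broader Impact.** The choice of constraints can create persistence that a modeler might attribute to the data. For example, requiring two symptoms to stay below a third rules out exponential mixing throughout the class. Our results concern the stationary construction only. They do not apply to the real-data experiments of Lu et al., which use a different drift.

**Notation.** Let $K=\{z\in\mathbb R^D:d_s(z)\ge0,\ s=1,\dots,S\}$ be an r-polyhedron, that is, a compact polyhedron with nonempty interior. Each $d_s$ is affine with unit gradient $n_s$. No inequality is redundant, so the sets $F_s=K\cap\{d_s=0\}$ are the distinct facets. Put
$$d_{\min}=\min_s d_s,\qquad S_i=\{s:n_s^i\ne0\}.$$
Thus $S_i$ lists the constraints that involve coordinate $i$. It has at least two elements because $K$ is bounded. Faces are nonempty and proper. A face $F$ has codimension $k(F)$ and active set $A(F)=\{s:F\subset F_s\}$, of size $m(F)$.

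Throughout, $p$ is a positive probability density on $K$ with $\nabla\log p$ Lipschitz, as Lu et al. suggest. We study their stationary SDE
$$dz_t^i=\Big(\tfrac12\partial_i[(g^i)^2]+\tfrac12(g^i)^2\,\partial_i\log p\Big)(z_t)\,dt+g^i(z_t)\,dB_t^i,\qquad z_0\sim p.\tag{1}$$
We write $|X|$ for the volume of $X\subset\mathbb R^D$ and $\odot$ for the entrywise product. Constants in $\lesssim$ and $\asymp$ may depend on the model, but not on time, position or test functions. Statements about rates refer to large $t$.

## 2 Challenges with Stationary WSP

We first specify the class of diffusions.

**Definition 1.** Let $g:K\to\mathbb R^D$ be Lipschitz, with $g^i>0$ on $\operatorname{int}K$ and $g^i=0$ on $F_s$ for every $s\in S_i$. We call $g$ *admissible* if it is differentiable on $\operatorname{int}K$ and each $\partial_ig^i$ is Lipschitz. We call it *weakly admissible* if each $\partial_i[(g^i)^2]$ exists and is Lipschitz on $\operatorname{int}K$.

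Admissibility restates the conditions on $g$ in the stationarity theorem of Lu et al. (see Appendix E). It implies weak admissibility, under which (1) has a unique solution that is stationary, reversible and confined to $K$ (Appendix A).

We measure memory by
$$\mathcal C(t)=\sum_{i=1}^D\operatorname{Cov}(z_0^i,z_t^i),\qquad \rho(t)=\sup_{\|f\|_\infty\le1}\operatorname{Cov}\big(f(z_0),f(z_t)\big).$$
Both are nonnegative by reversibility, and $\mathcal C\lesssim\rho$. The SDE *mixes exponentially* if, for some $\lambda>0$, we have $\operatorname{Cov}(f(z_0),f(z_t))\le e^{-\lambda t}\operatorname{Var}_pf$ for all $f\in L^2(p)$ and $t\ge0$.

A *free factor* is a map $\tilde g:K\to(0,\infty)^D$ with Lipschitz Jacobian, such as a smooth network with softplus output. The WSP diffusion is $g=w\tilde g$, where $\alpha,\beta>0$ and
$$w=\tanh\Big(\beta\prod_s\frac{e^{-d_s}}{\sum_{s'}e^{-d_{s'}}}\tanh(\alpha d_s)\Big).\tag{2}$$

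**Theorem 1.** **Suppose** that $D\ge2$ and $g=w\tilde g$ for a free factor $\tilde g$. Let
$$\gamma=\min_{F:\,k(F)\ge2}\ \frac{k(F)}{2\,(m(F)-1)},$$
and let $\nu$ be the largest number of faces in a strictly nested chain of minimizers. **Then**
$$\mathcal C(t)\asymp\rho(t)\asymp t^{-\gamma}(\log t)^{\nu-1}.$$

The proof is in Appendix C. The theorem raises two challenges.

**Challenge 1: Long Memory.** Every vertex lies on at least $D$ facets, so $\gamma\le D/(2D-2)\le1$. The autocovariance is therefore never integrable. No choice of $\alpha$, $\beta$, $\tilde g$ or $p$ changes its order.

**Challenge 2: Slow Averaging.** The mean squared error of the time average $T^{-1}\int_0^Tz_t\,dt$ equals $2T^{-2}\int_0^T(T-t)\,\mathcal C(t)\,dt$. It has order $T^{-1}\log T$ when $D=2$, and order $T^{-\gamma}(\log T)^{\nu-1}$ when $D\ge3$. The usual order $T^{-1}$ is never reached.

## 3 Mixing Rates from Trapped States

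To treat WSP and its alternatives together, we describe a diffusion by its order of magnitude.

**Definition 2.** A continuous map $G:\operatorname{int}K\to(0,\infty)^D$ is a *profile* if there is a constant $\kappa$ such that $G^i(x)\le\kappa G^i(y)$ for all $i$ whenever $d_s(x)\le2d_s(y)$ for all $s$.

Any expression built from the $d_s$ by sums, products, minima and positive powers has this property.

**Definition 3.** Fix a profile $G$ and a constant $M\ge2$. The *reach* of $x$ at time $t$ and the set of *trapped states* are
$$R_t(x)=\{y\in K:\ |y^i-x^i|\le\sqrt t\,G^i(x)\text{ for all }i\},$$
$$\mathcal T_t=\Big\{x\in\operatorname{int}K:\ R_t(x)\ne K\ \text{ and }\ \max_{R_t(x)}d_s\le M\,d_s(x)\text{ for all }s\Big\}.$$

A state is trapped if noise frozen at its current size cannot substantially increase the distance to any facet. Membership in $\mathcal T_t$ can be tested by linear programming.

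**Theorem 2.** **Suppose** that $g$ is weakly admissible and $G$ is a profile. **Then** the following hold, for a constant $M_0$ that depends only on $K$.

**(a)** If $g\lesssim G$, then for every $M\ge2$ there is $\eta>0$ such that $\mathcal C(\eta t)\gtrsim|\mathcal T_t|$.

**(b)** Let $g\gtrsim G$ and $M\ge M_0$. If $|\mathcal T_t|=0$ for some $t$, the SDE mixes exponentially. If $|\mathcal T_t|\lesssim\psi(t)$, where $\psi$ is positive and nonincreasing with $\psi(t)\lesssim\psi(2t)$, then $\rho(t)\lesssim\psi(t)$.

**(c)** Let $g\asymp G$ and $M\ge M_0$, with $G$ semialgebraic. Either the SDE mixes exponentially, or
$$\mathcal C(t)\asymp\rho(t)\asymp|\mathcal T_t|\asymp t^{-a}(\log t)^j$$
for a rational $a>0$ and an integer $j\ge0$.

The proof is in Appendix B. Part (c) excludes intermediate behavior, such as stretched exponential decay, for this entire class.

## 4 An Optimal Parameterization on r-Polyhedra

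**The Pairwise Weight.** We give each coordinate its own weight, built from the constraints that involve it:
$$w^i=\Bigg(\sum_{\substack{s,s'\in S_i\\ s<s'}}\frac1{d_s\,d_{s'}}\Bigg)^{-1},\qquad g^i=w^i\,\tilde g^i,\tag{3}$$
where $\tilde g$ is a free factor. The weight (2) has the order of the product of all the distances. The weight (3) has the order of the product of the two smallest distances indexed by $S_i$.

**Stopping Faces.** The remaining obstruction depends on which entries of the normals vanish.

**Definition 4.** A face $F$ is *stopping* if no set $A(F)\cap S_i$ has exactly one element. A vertex is *triangular* if it lies on exactly $D$ facets and the matrix of their normals becomes triangular after permuting rows and columns.

The first term comes from erasure decoding, where stopping sets are the configurations on which the peeling decoder stalls (Di et al., 2002). Triangular bases are familiar from transportation problems (Dantzig, 1963).

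**Theorem 3.** **Suppose** that $K$ is an r-polyhedron. **Then:**

**(a)** The diffusion (3) is admissible, and every admissible diffusion satisfies $g^i\lesssim w^i$.

**(b)** The following are equivalent:

- **(i)** some admissible diffusion makes (1) mix exponentially;
- **(ii)** every diffusion of the form (3) does so;
- **(iii)** $K$ has no stopping face;
- **(iv)** every vertex of $K$ is triangular.

**(c)** If these fail, let $k$ be the least codimension of a stopping face. Every admissible diffusion has $\mathcal C(t)\gtrsim t^{-k/2}$, and the diffusion (3) has
$$\mathcal C(t)\asymp\rho(t)\asymp t^{-k/2}.$$

The proof is in Appendix D.

**When Long Memory Is Unavoidable.** A facet is never stopping, so $k\ge2$. A face of codimension two lies on exactly two facets. Hence *every admissible diffusion has non-integrable autocovariance if and only if two adjacent facets involve exactly the same coordinates*. When $D\ge2$, this holds for almost every rotation of any r-polyhedron.

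**Leaving the Admissible Class.** The obstruction disappears if $\partial_ig^i$ need not be Lipschitz. The weight $\hat w=(\sum_s1/d_s)^{-1}\asymp d_{\min}$ satisfies $\|\nabla\hat w\|\lesssim1$ and $\|\nabla^2\hat w\|\lesssim1/d_{\min}$. Thus $\hat w^2$ has bounded Hessian, and $\hat w\tilde g$ is weakly admissible. For the profile $G^i=d_{\min}$, Lemma 2 in Appendix B shows that $\mathcal T_t$ is eventually empty. This diffusion therefore mixes exponentially on every $K$, as also follows from Boas and Straube (1988).

## 5 Examples and Results

The table gives the order of $\mathcal C(t)$ from Theorems 1 and 3. The last row has $D\ge3$, and the others have $D\ge2$.

| State space | WSP weight (2) | Best admissible, attained by (3) |
|---|---|---|
| Cube $[0,1]^D$ | $t^{-D/(2D-2)}$ | exponential |
| Simplex $z^i\ge0$, $\sum_iz^i\le1$ | $t^{-D/(2D-2)}$ | exponential |
| Pentagon of Lu et al. | $t^{-1}$ | $t^{-1}$ |
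| Unit $\ell_1$ ball | $t^{-D/(2^D-2)}$ | $t^{-1}$ |
| $0\le z^1,z^2\le z^3\le\dots\le z^D\le1$ | $t^{-1/2}(\log t)^{D-3}$ | $t^{-3/2}$ |

**On cubes and simplices, long memory can be removed.** Here $m(F)=k(F)$ and all vertices are triangular. On the cube, $w^i=z^i(1-z^i)$. This is comparable to the coordinatewise variant of WSP that Lu et al. use on the cube, so that variant mixes exponentially. On the simplex, where they use the scalar weight, the replacement is $w^i=z^i(1-\sum_jz^j)$.

**On the pentagon and the $\ell_1$ ball, it cannot.** Their normals have no zero entries, so every face of codimension two is stopping. For the $\ell_1$ ball, $m(F)=2^{k(F)-1}$, which makes the WSP exponent exponentially small in $D$.

**Order constraints produce logarithmic factors.** In the last row, the $D+2$ functions $d_s$ satisfy a single linear relation, which involves the four constraints on $z^1$ and $z^2$. The faces where these four are active are $\{z^j=0\}$ for $3\le j\le D$. They are nested and have $m=k+1$, while all other faces have $m=k$. This gives $\gamma=1/2$ and $\nu=D-2$. The face $\{z^3=0\}$ is stopping and has codimension three, and no two constraints involve the same set of coordinates.

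## 6 Discussion and Future Work

For the stationary construction, the face lattice determines the memory of WSP. Together with the zero pattern of the normals, it also determines the best rate of any admissible diffusion. We leave two extensions open.

**Non-reversible Drifts.** Adding a circulation that preserves $p$ might carry trajectories away from stopping faces. Our lower bounds use reversibility and do not cover such drifts.

**Limit Laws.** We find the variance of time averages but not their limiting distribution. The long visits to slow faces suggest non-Gaussian stable limits when $\gamma<1$.

# Appendix

## A The Dirichlet Form of the SDE

Write $\Gamma(f)=\|g\odot\nabla f\|^2$ and $\mathcal E(f)=\frac12\int_K\Gamma(f)\,p$. Norms and inner products of functions are taken with respect to $p$, and unmarked integrals are Lebesgue integrals. Note that $p\asymp1$.

**Lemma 1.** If $g$ is weakly admissible, the solution of (1) stays in $\operatorname{int}K$ and is stationary and reversible. The Dirichlet form of its semigroup $P_t$ is the closure of $\mathcal E$ on $C_c^\infty(\operatorname{int}K)$. Its domain contains all Lipschitz functions on $K$, with the same formula for $\mathcal E$.

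*Proof.* Integration by parts gives $\mathcal E(f,f')=-\langle Lf,f'\rangle$ on $C_c^\infty(\operatorname{int}K)$, where $L$ is the generator of (1). So the form is closable, and its closure is a regular, strongly local Dirichlet form.

Let $s\in S_i$. Moving from $z$ parallel to $e_i$ so as to decrease $d_s$, we meet a facet indexed by $S_i$ within distance $d_s(z)/|n_s^i|$. Since $g^i$ is Lipschitz and vanishes there,
$$g^i\lesssim d_s\qquad(s\in S_i).\tag{4}$$
Take a smooth $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $\chi_\epsilon=\prod_s\chi(d_s/\epsilon)$. By (4), $\Gamma(\chi_\epsilon)$ is uniformly bounded, and it tends to zero pointwise. For Lipschitz $f$, the function $f\chi_\epsilon$ lies in the domain by mollification, and it converges to $f$ in the form norm.

In particular $\mathcal E(1)=0$, so the form is conservative. A regular, strongly local, conservative form is the form of a symmetric diffusion with infinite lifetime (Fukushima et al., 2011, Chapter 7). Started from $p$, this diffusion on $\operatorname{int}K$ solves the martingale problem for $L$. The coefficients of (1) are Lipschitz, so it has the same law as $z_t$. ∎

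## B Proof of Theorem 2

Let $z^*$ and $r^*$ be the center and radius of a largest ball in $K$. We use two elementary facts.

First, $\mathcal T_t$ decreases in $t$. On any compact subset of $\operatorname{int}K$, the profile is bounded below, so $R_t(x)=K$ there for large $t$. Hence
$$\sup_{\mathcal T_t}d_{\min}\to0\quad\text{as }t\to\infty,\tag{5}$$
where the supremum of the empty set is zero.

Second, for each $N\ge1$,
$$d_s(y)\le Nd_s(x)\text{ for all }s\quad\Longrightarrow\quad G^i(y)\le C_N\,G^i(x).\tag{6}$$
Indeed, the points $y_j=x+2^{-j}(y-x)$ satisfy $d_s(y_j)\le2d_s(y_{j+1})$, and $d_s(y_j)\le2d_s(x)$ once $2^j\ge N$. Apply Definition 2 at each step.

**Lemma 2.** For large $t$, every $x\in\mathcal T_t$ satisfies $\sqrt t\,\min_iG^i(x)\lesssim d_{\min}(x)$.

*Proof.* By (5), $\lambda=2Md_{\min}(x)/r^*$ is at most one. The point $y=x+\lambda(z^*-x)\in K$ has $d_s(y)\ge2Md_{\min}(x)$ for every $s$. Since $x$ is trapped, $y\notin R_t(x)$. So $\sqrt t\,G^i(x)<\lambda\operatorname{diam}K$ for some $i$. ∎

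### B.1 Proof of the lower bound (a)

We build a test function of low energy that covers a fixed fraction of $\mathcal T_t$. The covering uses Macbeath regions, as in Ewald et al. (1970). Assume $|\mathcal T_t|>0$, and put
$$B(x,\lambda)=\{y\in\mathbb R^D:|d_s(y)-d_s(x)|\le\lambda d_s(x)\text{ for all }s\}.$$
Then $B(x,1)=K\cap(2x-K)$ and $|B(x,\lambda)|=\lambda^D|B(x,1)|$.

**Covering the trapped states.** Choose an index $s_0$ and a compact $X\subset\mathcal T_t$ on which $d_{s_0}=d_{\min}$, with $|X|\ge|\mathcal T_t|/(2S)$. Take a maximal family of points $x_j\in X$ for which the sets $B(x_j,1/3)$ are disjoint. The family is finite, because these sets lie in $K$ and their volumes are bounded below on $X$. Let $v=\sum_j|B(x_j,1/3)|$.

For any $x\in X$, the set $B(x,1/3)$ meets some $B(x_j,1/3)$. Then $\frac23d_s(x)\le\frac43d_s(x_j)$ for all $s$, so $x\in B(x_j,1)$. Therefore $|\mathcal T_t|\lesssim v$.

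**A test function.** For $y\in K$, define
$$\phi_j(y)=\Big(1-\min_{y_0\in B(x_j,1)}\max_i\frac{|y^i-y_0^i|}{\sqrt t\,G^i(x_j)}\Big)_+,\qquad\phi=\max_j\phi_j,\qquad\Sigma=\{\phi>0\}.$$
Suppose $\phi_j(y)>0$, and let $y_0$ attain the minimum. The point
$$x_j+\tfrac12(y-y_0)=\tfrac12\big((2x_j-y_0)+y\big)$$
is a midpoint of two points of $K$, and it lies in $R_t(x_j)$. The value of $d_s$ there is at least $d_s(y)/2$. Since $x_j$ is trapped,
$$d_s(y)\le2M\,d_s(x_j)\quad\text{for all }s.\tag{7}$$
It follows that $\Sigma\subset\bigcup_jB(x_j,2M)$. By (6), it also follows that $g^i\lesssim G^i(x_j)$ wherever $\phi_j>0$. Moreover $|\partial_i\phi_j|\le1/(\sqrt t\,G^i(x_j))$, so $\Gamma(\phi)\lesssim t^{-1}\mathbf 1_\Sigma$ almost everywhere. As $\phi=1$ on each $B(x_j,1)$,
$$v\le\int\phi\le|\Sigma|\lesssim v,\qquad\mathcal E(\phi)\lesssim v/t.\tag{8}$$

**From the test function to the state.** The spectral theorem gives $\|\phi-P_\tau\phi\|_2^2\le\tau\mathcal E(\phi)$. The function $\phi-P_\tau\phi$ has mean zero and is nonpositive outside $\Sigma$. Hence
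$$\|\phi-P_\tau\phi\|_1\le2\,p(\Sigma)^{1/2}\|\phi-P_\tau\phi\|_2\lesssim v\sqrt{\tau/t}.$$
Let $f=\mathbb E_p[d_{s_0}]-d_{s_0}$. By (5) and (7), $f\gtrsim1$ on $\Sigma$ for large $t$, so $\langle f,\phi\rangle\gtrsim v$. Take $\tau=\eta t/2$ with $\eta$ a small enough constant. Then
$$\langle P_\tau f,\phi\rangle=\langle f,P_\tau\phi\rangle\gtrsim v.$$
By (8), $\|\phi\|_2^2\lesssim v$, so Cauchy–Schwarz gives $\|P_\tau f\|_2^2\gtrsim v$. Finally, $f$ is a centered affine function with unit gradient. Thus
$$\mathcal C(\eta t)=\sum_i\|P_\tau(z^i-\mathbb E_pz^i)\|_2^2\ge\|P_\tau f\|_2^2\gtrsim|\mathcal T_t|.\qquad∎$$

### B.2 Proof of the upper bound (b)

**Finitely many escape directions suffice.** We use a sign-preserving decomposition, as in Rockafellar (1969). The hyperplanes $n_s^\perp$ and $e_i^\perp$ cut $\mathbb R^D$ into finitely many pointed cones. Let $\Theta$ be the set of unit vectors on their extreme rays. Put $N=4\,\#\Theta$ and $M_0=2DN+1$. For $\theta\in\Theta$, define
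$$a_\theta(x)=\max\{r:x-r\theta\in K\},\qquad E_\theta=\{x\in\operatorname{int}K:x+2Na_\theta(x)\theta\in R_t(x)\}.$$
With $K'=\{d_{\min}\ge r^*/M\}$, we claim that
$$\operatorname{int}K\subset\mathcal T_t\cup K'\cup\bigcup_{\theta\in\Theta}E_\theta.\tag{9}$$

Let $x\in\operatorname{int}K$ lie outside $\mathcal T_t\cup K'$. There are $s$ and $x+u\in R_t(x)$ with $d_s(x+u)>Md_s(x)$. This follows from Definition 3 if $R_t(x)\ne K$, and otherwise we can take $x+u=z^*$.

By Carathéodory's theorem, $u=\sum_{j=1}^D\lambda_j\theta_j$, where $\lambda_j\ge0$ and the $\theta_j\in\Theta$ lie in one of the closed cones. Each functional $\langle n_{s'},\cdot\rangle$ and each coordinate has one weak sign on that cone. Its value at $\lambda_j\theta_j$ therefore lies between zero and its value at $u$. Hence $x+\lambda_j\theta_j\in R_t(x)$ for every $j$. For some $j$,
$$\lambda_j\langle n_s,\theta_j\rangle>\frac{M-1}{D}\,d_s(x)\ge2Nd_s(x)\ge2Na_{\theta_j}(x)\langle n_s,\theta_j\rangle.$$
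So $\lambda_j>2Na_{\theta_j}(x)$. Convexity of $R_t(x)$ gives $x\in E_{\theta_j}$, which proves (9).

**A Hardy inequality in each direction.** Let $f$ be smooth on $K$. Fix a chord of $K$ parallel to $\theta$ and parameterize it by $r=a_\theta$. Let $x\in E_\theta$ have parameter $r$, and let $y$ have parameter in $[r,Nr]$. Then $2y-x\in K$, so $d_s(x)\le2d_s(y)$ for all $s$. Consequently,
$$r|\theta^i|\le\sqrt t\,G^i(x)\le\kappa\sqrt t\,G^i(y)\lesssim\sqrt t\,g^i(y).$$
Thus $r^2|\partial_\theta f(y)|^2\lesssim t\,\Gamma(f)(y)$, and Cauchy–Schwarz gives
$$f(r)^2\le2f(Nr)^2+\frac{Ct}{r}\int_r^{Nr}\Gamma(f)(r')\,dr'.$$
Integrate over the points of $E_\theta$ on the chord, using $\int_{r'/N}^{r'}dr/r=\log N$, and then over all chords. We obtain
$$\int_{E_\theta}f^2\le\frac2N\int_Kf^2+Ct\int_K\Gamma(f).$$
When we sum over $\theta$, the first terms on the right add up to $\frac12\int_Kf^2$ and can be absorbed. By (9),
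$$\int_Kf^2\le2\int_{\mathcal T_t}f^2+2\int_{K'}f^2+Ct\int_K\Gamma(f).$$

Apply this to $f$ minus its Lebesgue average over $K'$. The set $K'$ is a convex body on which every $g^i$ is bounded below, so the ordinary Poincaré inequality controls the middle term. For $t\ge1$,
$$\operatorname{Var}_pf\le Ct\,\mathcal E(f)+C\,|\mathcal T_t|\,\|f\|_\infty^2.\tag{10}$$
By approximation and truncation, (10) holds for all bounded $f$ in the form domain. If $|\mathcal T_t|=0$ for some $t$, and hence for all larger $t$, it is a Poincaré inequality, which gives exponential mixing.

**From (10) to a rate.** Let $\|f\|_\infty\le1$. Since $\lambda e^{-2\lambda t}\le t^{-1}e^{-\lambda t}$ for $\lambda\ge0$, the spectral theorem applied to $f-\mathbb E_pf$ gives $\mathcal E(P_tf)\le\rho(t)/t$. Apply (10) to $P_tf$ with parameter $\delta t$, where $0<\delta<1$. This yields
$$\rho(2t)\le C\delta\,\rho(t)+C\psi(\delta t),$$
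with $C$ independent of $\delta$. Choose $\delta$ so that $C\delta\,\psi(t)\le\frac12\psi(2t)$. Since $\psi(\delta t)\lesssim\psi(2t)$,
$$\frac{\rho(2t)}{\psi(2t)}\le\frac12\,\frac{\rho(t)}{\psi(t)}+C'$$
for all large $t$. Iterating shows that $\rho/\psi$ is bounded. ∎

### B.3 Proof of the dichotomy (c)

The sets $\mathcal T_t$ form a semialgebraic family of bounded sets. By Comte et al. (2000), the volume of such a family is a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms. Globally subanalytic functions of one variable have convergent Puiseux expansions at infinity.

Hence, for large $t$, the volume $|\mathcal T_t|$ is a polynomial in $\log t$ whose coefficients are convergent Puiseux series. It is either eventually zero or asymptotic to $c\,t^{-a}(\log t)^j$, with $c>0$, $a$ rational and $j\ge0$ an integer. By (5) it tends to zero, so $a>0$. Now apply (a) and (b). ∎

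## C Proof of Theorem 1

The softmin factors in (2) are bounded above and below on $K$, and $\tanh u\asymp u$ on bounded subsets of $[0,\infty)$. So $g\asymp G$ for the profile $G^i=\prod_sd_s$. Take $M=M_0$ and let $V=\prod_sd_s/d_{\min}$.

**Trapped states are sublevel sets.** If $\sqrt{Dt}\,V(x)\le\frac12$, then $R_t(x)$ lies in the ball of radius $d_{\min}(x)/2$ about $x$, so $x$ is trapped. Together with Lemma 2, this gives
$$\{V\le c\,t^{-1/2}\}\subset\mathcal T_t\subset\{V\le C\,t^{-1/2}\}.$$
By Theorem 2, it remains to show that
$$|\{V\le\epsilon\}|\asymp\epsilon^{2\gamma}\big(\log(1/\epsilon)\big)^{\nu-1}\quad\text{as }\epsilon\to0.\tag{11}$$

**Reduction to a monomial.** We use a standard sector decomposition. The barycentric subdivision of $K$ has one $D$-simplex for each flag $F^1\supset\dots\supset F^D$, where $F^k$ has codimension $k$. Its vertices are the barycenters $b_0$ of $K$ and $b_k$ of $F^k$. On this simplex write $x=\sum_k\lambda_kb_k$, and put $r_k=\lambda_0+\dots+\lambda_{k-1}$ and $m_k=m(F^k)$. The $r_k$ are affine coordinates, with $0\le r_1\le\dots\le r_D\le1$.

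If $k$ is the first index with $s\in A(F^k)$, then $d_s\asymp r_k$. If there is no such index, then $d_s\asymp1$. In particular $d_{\min}\asymp r_1$. Substitute $r_k=y_ky_{k+1}\cdots y_D$ with $y\in(0,1)^D$. Since $m_1=1$,
$$V\asymp\prod_{k=2}^Dy_k^{\,m_k-1},\qquad dx\propto\prod_{k=1}^Dy_k^{\,k-1}\,dy.$$

**The volume.** Under the uniform law on the simplex, the variables $-(m_k-1)\log y_k$ for $k\ge2$ are independent exponentials with rates $k/(m_k-1)$. Let $\mu$ be the smallest rate and $j$ its multiplicity. The sum of the $j$ slowest terms is a Gamma variable, with tail of order $u^{j-1}e^{-\mu u}$. The sum $Y$ of the others is nonnegative with $\mathbb Ee^{\mu Y}<\infty$, so adding it does not change this order.

The simplex therefore contributes volume of order $\epsilon^\mu(\log(1/\epsilon))^{j-1}$. Every chain of faces extends to a flag, so summing over flags gives (11). ∎

## D Proof of Theorem 3

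Throughout, we use the profile
$$G^i=\min\{d_sd_{s'}:s,s'\in S_i,\ s\ne s'\}\asymp w^i.$$
We also use the error bound of Hoffman (1952): there is a constant $H$ such that, whenever $\bigcap_{s\in A}F_s\ne\emptyset$,
$$\operatorname{dist}\Big(x,\bigcap_{s\in A}F_s\Big)\le H\max_{s\in A}d_s(x)\qquad(x\in K).\tag{12}$$
If the intersection is empty, then $\max_{s\in A}d_s\gtrsim1$ on $K$ by compactness.

### D.1 Proof that the pairwise weight is admissible

Regard $w^i$ as a function of independent positive variables $d_s$, and put $Q=1/w^i$. For $s\ne s'$, we have $|\partial_sQ|\le Q/d_s$ and $|\partial_s\partial_{s'}Q|\le Q/(d_sd_{s'})$. Hence
$$|\partial_s\partial_{s'}w^i|\le\frac{3w^i}{d_sd_{s'}}\le3.$$
For the pure derivatives, write $w^i=d_s/(U+U'd_s)$. Here $U$ is the sum of the $1/d_{s'}$ over $S_i\setminus\{s\}$, and $U'\le U^2/2$ is the sum of their pairwise products. Then
$$|\partial_s^2w^i|=\frac{2UU'}{(U+U'd_s)^3}\le1.$$
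So $w^i$, as a function of $z$, has bounded Hessian on the convex set $\operatorname{int}K$. It and its gradient are therefore Lipschitz. It is positive in the interior, and $w^i\lesssim d_s$ for $s\in S_i$. Multiplication by a free factor preserves these properties. ∎

### D.2 Proof that it dominates every admissible diffusion

Let $g$ be admissible, fix $i$, and let $q$ be the Lipschitz extension of $\partial_ig^i$ to $K$. We first show that $q(y)=0$ whenever $y$ lies on at least two facets indexed by $S_i$. Let $A\subset S_i$ index all such facets through $y$.

**Normals with opposite signs.** The function $g^i$ is positive in the interior and zero on these facets. So $q\ge0$ on $F_s$ if $n_s^i>0$, and $q\le0$ on $F_s$ if $n_s^i<0$. This holds on the relative interior of $F_s$, and then on all of $F_s$ by continuity. If both signs occur in $A$, then $q(y)=0$.

**Normals with one sign.** After reflecting coordinate $i$ if necessary, assume $n_s^i>0$ for all $s\in A$. Put $a(x)=\min_{s\in A}d_s(x)/n_s^i$. For $x\in\operatorname{int}K$ near $y$, the point $x-a(x)e_i$ lies on a facet indexed by $A$. Hence
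$$g^i(x)=q(y)\,a(x)+b(x),\qquad b(x)=a(x)\int_0^1\big[q(x-u\,a(x)e_i)-q(y)\big]\,du.$$
Let $\Omega_r$ be the set of interior points within distance $r$ of $y$. On $\Omega_r$, both factors of $b$ are $O(r)$ and have bounded Lipschitz constants. So $b$ is $O(r)$-Lipschitz there.

The affine functions $d_s/n_s^i$, for $s\in A$, are distinct and vanish at $y$, so their gradients are distinct. Each is the unique minimizer near the relative interior of its own facet. Since $\Omega_r$ is connected, two of them tie for the minimum at some $x\in\Omega_r$. If $\xi$ is the difference of their gradients, then for $\epsilon>0$,
$$a(x+\epsilon\xi)+a(x-\epsilon\xi)-2a(x)\le-\epsilon\|\xi\|^2.$$
The same second difference is $o(\epsilon)$ for $g^i$, which is differentiable at $x$. It is $O(r\epsilon)$ for $b$. As $\xi$ belongs to a fixed finite set of nonzero vectors, $|q(y)|=O(r)$. Letting $r\to0$ gives $q(y)=0$.

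**Integration.** Given $x\in\operatorname{int}K$, let $d_s(x)\le d_{s'}(x)$ be the two smallest distances indexed by $S_i$. Since $q$ is Lipschitz and vanishes on $F_s\cap F_{s'}$, (12) and the sentence after it give $|q(x)|\lesssim d_{s'}(x)$. As in (4), a segment parallel to $e_i$ of length $O(d_s(x))$ joins $x$ to a zero of $g^i$. On that segment $|q|\lesssim d_{s'}(x)$. Therefore $g^i(x)\lesssim d_s(x)d_{s'}(x)=G^i(x)$. ∎

### D.3 Proof that stopping faces create trapped states

Let $F$ be a stopping face of codimension $k$, and put $r=t^{-1/2}$. Fix a compact subset $F'$ of its relative interior with positive $(D-k)$-dimensional measure. If $F$ is a vertex, take $F'=F$. The points
$$x=(1-r)y+rz,\qquad y\in F',\quad\|z-z^*\|\le r^*/2,$$
fill a set of volume $\gtrsim r^k$. They satisfy $d_s(x)\asymp r$ for $s\in A(F)$, and $d_s(x)\asymp1$ otherwise.

Let $s\in A(F)$. Every coordinate $i$ involved in $d_s$ is also involved in a second active constraint, so $G^i(x)\lesssim r^2$. Thus, on $R_t(x)$,
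$$d_s\le d_s(x)+O(\sqrt t\,r^2)\lesssim r\asymp d_s(x).$$
In particular $R_t(x)\ne K$ for large $t$. For $s\notin A(F)$, the bound $d_s\lesssim d_s(x)$ holds on all of $K$. So these points are trapped if $M$ is a large enough constant, and $|\mathcal T_t|\gtrsim t^{-k/2}$.

By D.2 and Theorem 2(a), every admissible diffusion has $\mathcal C(t)\gtrsim t^{-k/2}$. ∎

### D.4 Proof that all trapped states are near stopping faces

Take $M=M_0$, let $t$ be large, and let $x\in\mathcal T_t$. Since $G^i\ge d_{\min}^2$, Lemma 2 gives $d_{\min}(x)\le\Lambda t^{-1/2}$ for a constant $\Lambda$. Enlarge $\Lambda$ so that it exceeds $1$, $H$, and every $M/|n_s^i|$ with $s\in S_i$.

**Selecting a face.** At most $S-1$ of the distances $d_s(x)$ exceed $\Lambda t^{-1/2}$. So for some $r=\Lambda^jt^{-1/2}$ with $2\le j\le S+1$, none of them lies in $(r/\Lambda,r]$. Let $A=\{s:d_s(x)\le r/\Lambda\}$, which is nonempty.

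For large $t$, the facets indexed by $A$ intersect. By (12), their intersection contains a point $y$ with $\|x-y\|<r$. Every $s\notin A$ has $d_s(y)>0$. Hence $A=A(F)$, where $F$ is the face containing $y$ in its relative interior.

**This face is stopping.** Suppose instead that $A\cap S_i=\{s\}$ for some $i$. Then $G^i(x)\ge r\,d_s(x)$. Set $u=M d_s(x)\,e_i/n_s^i$. We have
$$\|u\|\le\Lambda d_s(x)\le\min\{r,\ \sqrt t\,G^i(x)\}.$$
The step from $x$ to $x+u$ multiplies $d_s$ by $M+1$ and leaves the other distances indexed by $A$ unchanged. The remaining distances exceed $r$, so they stay positive. Thus $x+u\in R_t(x)$, which contradicts $x\in\mathcal T_t$.

We have shown that $\mathcal T_t$ lies within distance $O(t^{-1/2})$ of the stopping faces. If there are none, $\mathcal T_t$ is eventually empty. Otherwise $|\mathcal T_t|\lesssim t^{-k/2}$, with $k$ their least codimension. Theorem 2(b) now proves (iii)⇒(ii) and the upper bound in (c). The implication (ii)⇒(i) follows from D.1, and (i)⇒(iii) follows from D.3. ∎

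### D.5 Proof that (iii) and (iv) are equivalent

This is the peeling argument from erasure decoding. Assume (iii), and start at a vertex with active set $A$. Choose $i$ with $A\cap S_i=\{s\}$. A small step parallel to $e_i$ reaches a point of $K$ with active set $A\setminus\{s\}$. Repeat until the active set is empty.

Each chosen coordinate is absent from all the constraints that remain. The chosen coordinates are therefore distinct, and $A$ has at most $D$ elements. A vertex has at least $D$ active constraints, so it has exactly $D$. Ordering rows and columns as they were chosen makes the matrix of normals upper triangular.

Conversely, assume (iv). The normals at a vertex span $\mathbb R^D$, so their matrix can be ordered to be upper triangular with nonzero diagonal. Any face through that vertex corresponds to a nonempty set of its rows. If row $j$ is the first of them, it is the only one with a nonzero entry in column $j$. So the face is not stopping. Every face contains a vertex, which proves (iii). ∎

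## E Discussion of Assumptions

**Relation to the hypotheses of Lu et al.** Their growth condition is automatic on a compact set, and their linear boundary bound follows from (4). Their other conditions on $g$ are those in Definition 1. They also allow some densities that vanish or blow up at the boundary, which we do not treat.

**Differentiability.** Lu et al. state their condition in terms of the Jacobian of $g$, which we take to exist on $\operatorname{int}K$. We use this only in the one-sign case of D.2. It cannot be dropped from Theorem 3(a). On the pyramid $0\le z^1,z^2\le z^3\le1$, the function
$$g^3=(1-z^3)\min(z^3-z^1,\ z^3-z^2)$$
has Lipschitz $\partial_3g^3$ but is not $O(w^3)$ near the origin. It has a crease along $z^1=z^2$. Theorem 2 does not require differentiability and still applies to such diffusions.
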